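# Identifying axial symmetry with fewer random projections and heavier tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many random projections determine the axes of symmetry of a non-spherical distribution on $\mathbb R^d$. We assume finite variance and Beurling's condition $\int_1^\infty t^{-2}\log \mathbb P(\|X\|>t)\,dt=-\infty$, which together are strictly weaker than Carleman's condition. We prove that $d+1-r$ directions suffice, where $r\in\{1,\dots,d-1\}$ is the rank of the map from directions to projected laws. For centrally symmetric laws, one must discard the candidates orthogonal to all the directions and take the closure of the rest. In this sense, two directions suffice in every dimension for an open and dense subset of these laws. The bound $d+1-r$ is attained for all $d$ and $r$, and among laws with finite variance no weaker bound on the tails is sufficient.

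*Keywords:* axial symmetry, random projections, Cramér–Wold theorem, Beurling's theorem, transversality

*2020 MSC:* 62H12, 62G05, 60E10

## 1. Introduction

Invariance under orthogonal maps is a basic structural property of multivariate distributions [14]. In applications such as chest radiography [11], the axis of symmetry is unknown and has to be found.

Random projections reduce such questions to dimension one. Cuesta-Albertos et al. [6] showed that, under Carleman's condition, one random direction almost surely distinguishes two given laws. This yields tests of invariance under specified transformations [10]. It also suffices when a covariance matrix with distinct eigenvalues is first used to reduce the search to finitely many candidates [4]. If the axes are to be read from the projections alone, uncountably many false candidates must be rejected at once.

Cholaquidis, Fraiman, Hernández-Banadik and Nagy [5, Theorem 1] solved this problem in the plane: under Carleman's condition, two independent uniform directions almost surely leave only the true axes. They conjectured that $d$ directions suffice in $\mathbb R^d$. This number agrees with the finite witness theorems of Dym and Gortler [8] and Amir et al. [1], in which each generic equation removes one dimension from a semialgebraic or analytic family.

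We improve both the conclusion and the hypothesis of the conjectured statement.

First, the number of directions is governed by a rank $r$ attached to the distribution. Theorem 1 shows that, for a non-spherical law with finite variance satisfying Beurling's condition, $d+1-r$ directions reject every false axis that is not orthogonal to all of them. Such orthogonal candidates survive only under central symmetry. The conjectured number $d$ corresponds to the most degenerate case, $r=1$. The typical case is $r=d-1$, and there the planar answer, two directions, holds in every dimension.

Second, our hypothesis allows all moments of order greater than two to be infinite. Neither moment polynomials nor analytic dimension counts are then available, and the proof uses only two derivatives of the characteristic function. Its main step shows that, when the equations for an axis degenerate to second order, the axis is either isolated or satisfies linear equations determined by the eigenvalues of a Hessian. The same proof covers laws with finite variance whose characteristic function is analytic off the origin.

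Both improvements are sharp in the following sense. For every $d$ and $r$ there is a law of rank $r$ for which $d-r$ directions fail almost surely. Under any tail bound that violates Beurling's condition, there is a law for which every fixed number of directions fails with positive probability.

Finally, under the same hypotheses we obtain consistency of the estimator of [5] in all dimensions, with a rate when the set of axes is finite.

## 2. Setup and motivation

Let $d\ge2$, and let $\nu$ be the uniform distribution on $\mathbb S^{d-1}$. Throughout, $X\in\mathbb R^d$ is an integrable random vector with $\mathbb E(X)=0$ and characteristic function $\psi$. For $u\in\mathbb S^{d-1}$, put $R_u=2uu^\top-\mathrm I_d$. The set of axes of symmetry is the closed set
$$\mathcal U=\{u\in\mathbb S^{d-1}:R_uX\overset d=X\}.$$
A unit vector outside $\mathcal U$ is a *false axis*. Consider the closed cones
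$$M_u=\{x\in\mathbb R^d:x^\top R_uX\overset d=x^\top X\},\qquad M_-=\{x\in\mathbb R^d:-x^\top X\overset d=x^\top X\}.$$
"Null" refers to Lebesgue measure. A cone is null exactly when its trace on the sphere is $\nu$-null. For $\mathfrak H=\{h_1,\dots,h_k\}\subset\mathbb S^{d-1}$, define
$$\mathcal U^{\mathfrak H}=\{u\in\mathbb S^{d-1}:h_j\in M_u\text{ for all }j\},\qquad \mathfrak H^\perp=\{u\in\mathbb S^{d-1}:u^\top h_j=0\text{ for all }j\}.$$

We always have $\mathcal U\subset\mathcal U^{\mathfrak H}$. If $u\in\mathfrak H^\perp$, then $R_uh_j=-h_j$ for all $j$. Thus $\mathfrak H^\perp\subset\mathcal U^{\mathfrak H}$ whenever $X$ is centrally symmetric, that is, $X\overset d=-X$. The set $\mathfrak H^\perp$ does not depend on $X$ and is known as soon as the directions are drawn.

Let $\mathcal F$ be the countable family of functions $x\mapsto\operatorname{Re}\psi(tx)$ and $x\mapsto\operatorname{Im}\psi(tx)$, with $t\in\mathbb Q\setminus\{0\}$. They are of class $C^1$, and of class $C^2$ if $\mathbb E\|X\|^2<\infty$. Writing $F_f(u,x)=f(R_ux)-f(x)$, we have
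$$x\in M_u\iff F_f(u,x)=0\ \text{ for all }f\in\mathcal F.\tag{1}$$
The derivative of $x\mapsto\psi(tx)$ along $v$ is $it\,\mathbb E[v^\top Xe^{itx^\top X}]$. By uniqueness of Fourier transforms,
$$v^\top\nabla f(x)=0\ \text{ for all }f\in\mathcal F\iff\mathbb E[v^\top X\mid x^\top X]=0\ \text{ a.s.}\tag{2}$$

**Definition 1.** *For $x\ne0$, let*
$$r(x)=d-1-\dim\{v\in x^\perp:\mathbb E[v^\top X\mid x^\top X]=0\text{ a.s.}\}.$$
*The projection rank of $X$ is the largest integer $r$ such that $r(h)\ge r$ for $\nu$-almost every $h$.*

By (2),
$$r(x)+1=\dim\operatorname{span}\big(\{x\}\cup\{\nabla f(x):f\in\mathcal F\}\big).\tag{3}$$
So $r(h)$ is the rank at $h$ of the differential of the map $h\mapsto(f(h))_{f\in\mathcal F}$ on the sphere, which encodes the law of $h^\top X$. In these terms, Eaton's characterization [9] says that $X$ is spherical exactly when $r(h)=0$ for all $h$.

## 3. Theoretical results

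### 3.1. On symmetry under Beurling's condition

Carleman's condition requires all moments $m_n=\mathbb E\|X\|^n$ to be finite, with $\sum_nm_n^{-1/n}=\infty$. We replace it with a condition on the tails.

**Definition 2.** *With the convention $\log 0=-\infty$, we say that $X$ satisfies Beurling's condition if*
$$\int_1^\infty\frac{\log\mathbb P(\|X\|>t)}{t^2}\,dt=-\infty.$$

For orthonormal vectors $u,v$, the matrix $\xi_{u,v}=uv^\top-vu^\top$ generates the rotations of the plane that they span. Set
$$N_{u,v}=\{x\in\mathbb R^d:\nabla f(x)^\top\xi_{u,v}x=0\text{ for all }f\in\mathcal F\}.$$
This set is closed, and by (2) it is a cone. The tail condition will be used only through the following property.

**Definition 3.** *We call $X$ regular if each of the cones $M_u$, $M_-$ and $N_{u,v}$ is either null or equal to $\mathbb R^d$.*

If $X$ is regular, the Cramér–Wold theorem shows that $M_u$ is null for every false axis $u$.

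**Proposition 1.**

1. *Carleman's condition implies Beurling's condition.*
2. *Suppose that $X$ satisfies Beurling's condition and $\mathbb E\|X\|^p<\infty$ for some $p>1$. Then $X$ is regular, and its projection rank equals $\max_{x\ne0}r(x)$.*
3. *The conclusions of part 2 also hold if $\psi$ is real-analytic on $\mathbb R^d\setminus\{0\}$.*

The proof rests on the following theorem of Beurling [3]; see [13, Chapter VII] or [7, Theorem 1.1]. *Let $\sigma$ be a finite complex Borel measure on $\mathbb R$ with $\int_1^\infty t^{-2}\log|\sigma|([t,\infty))\,dt=-\infty$. If its Fourier transform $\widehat\sigma$ vanishes on a set of positive Lebesgue measure, then $\sigma=0$.* Versions in several variables are studied in [7]. We prove the one we need.

**Lemma 1.** *Let $\sigma$ be a finite complex measure on $\mathbb R^d$ with $\int_1^\infty t^{-2}\log|\sigma|\{\|y\|>t\}\,dt=-\infty$. Then the zero set $Z$ of $\widehat\sigma$ is either null or equal to $\mathbb R^d$.*

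*Proof.* Restrict $\widehat\sigma$ to a line parallel to a coordinate axis. The restriction is the Fourier transform of a measure on $\mathbb R$ whose total variation outside $[-t,t]$ is at most $|\sigma|\{\|y\|>t\}$. By Beurling's theorem, such a line lies in $Z$ if it meets $Z$ in a set of positive length.

Suppose that $Z\supset\mathbb R^i\times E_i$, where $E_i\subset\mathbb R^{d-i}$ is a Borel set of positive measure. Let $E_{i+1}$ consist of the points $z$ for which $\{s\in\mathbb R:(s,z)\in E_i\}$ has positive length. Then $E_{i+1}$ has positive measure and $Z\supset\mathbb R^{i+1}\times E_{i+1}$. If $Z$ is not null, we start from $E_0=Z$ and reach $Z=\mathbb R^d$ after $d$ steps. $\square$

*Proof of Proposition 1.* For part 1, put $t_n=\max\{1,e\,m_n^{1/n}\}$. By Markov's inequality, $\mathbb P(\|X\|>t)\le e^{-n}$ for $t\ge t_n$. Hence $-\log\mathbb P(\|X\|>t)\ge\#\{n:t_n\le t\}$. The integral of the right-hand side against $t^{-2}dt$ is $\sum_n1/t_n=\infty$.

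For part 2, put $T(t)=\max\{\mathbb P(\|X\|>t),e^{-t}\}$. We claim that $\int_1^\infty t^{-2}\log T(t)\,dt=-\infty$. This is the hypothesis if $T(t)=\mathbb P(\|X\|>t)$ for all large $t$. Otherwise $T(s)=e^{-s}$ for arbitrarily large $s$. For each such $s$, monotonicity gives $\int_s^\infty t^{-2}\log T(t)\,dt\le-1$, so the integral again diverges.

Let $\mathcal A$ be the set of Fourier transforms of finite complex measures $\sigma$ such that, for some $c,C,\theta>0$,
$$|\sigma|\{\|y\|>t\}\le C\,T(ct)^\theta\qquad\text{for all }t\ge0.$$
Lemma 1 applies to all these measures. The set $\mathcal A$ is a vector space. It is closed under products, because $\|y+y'\|>t$ forces $\|y\|>t/2$ or $\|y'\|>t/2$. It contains:

- $f(Qx)$, for $f\in\mathcal F$ and $Q$ orthogonal;
- the partial derivatives $\partial_if$, by Hölder's inequality;
- every polynomial multiplied by $e^{-\|x\|^2}$, since $T(t)\ge e^{-t}$.

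Let $\Phi$ be any polynomial in the coordinates of $x$ and in functions of the form $f(Qx)$ and $\partial_if(x)$. Then $e^{-\|x\|^2}\Phi\in\mathcal A$, so the zero set of $\Phi$ is null or equal to $\mathbb R^d$.

Each cone in Definition 3 is an intersection of such zero sets, so $X$ is regular. The minors of a matrix with columns $x,\nabla f_1(x),\dots,\nabla f_l(x)$ are also of the form $\Phi$. A minor that is nonzero at one point is therefore nonzero almost everywhere, and (3) gives the claim about the rank.

In part 3, each $\Phi$ is continuous on $\mathbb R^d$ and analytic on the connected set $\mathbb R^d\setminus\{0\}$. Its zero set obeys the same dichotomy, and the rest of the argument is unchanged. $\square$

**Remark 1.** Beurling's condition with finite variance is strictly weaker than Carleman's condition. Let $t_1=1$ and $t_{j+1}=e^{t_j}$, and let $\mathbb P(\|X\|=t_j)$ be proportional to $(jt_j)^{-2}$. The second moment is finite, and all moments of higher order are infinite. Since $\mathbb P(\|X\|>t_j)\le Ce^{-2t_j}$, the integral in Definition 2 over $[t_j,\infty)$ is at most $-1$ for all large $j$. So Beurling's condition holds.

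Part 3 covers other heavy tails. Let $Z$ be a nondegenerate centered Gaussian vector and $W>0$ an independent integrable variable. The characteristic function of $m+\sqrt WZ$ is analytic off the origin, because the Laplace transform of $W$ is analytic on $(0,\infty)$. In particular, centered finite mixtures of multivariate Student laws with more than two degrees of freedom are regular and have finite variance.

The proof of our main theorem counts the conditions that the directions impose on a false axis. A direction supplies either equations with nonvanishing gradient or linear equations taken from a countable list. In both cases, one direction accounts for $r$ conditions and each of the others for at least one more. With $d+1-r$ directions, this gives $d$ conditions on a sphere of dimension $d-1$.

**Theorem 1.** *Let $X\in\mathbb R^d$ be centered and not spherically symmetric, with $\mathbb E\|X\|^2<\infty$. Assume that $X$ satisfies Beurling's condition or, more generally, that $X$ is regular. Then its projection rank $r$ satisfies $1\le r\le d-1$. If $\mathfrak H$ consists of*
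$$k\ge d+1-r$$
*independent directions with distribution $\nu$, then, with probability one,*
$$\mathcal U^{\mathfrak H}=\begin{cases}\mathcal U&\text{if $X$ is not centrally symmetric,}\\ \mathcal U\cup\mathfrak H^\perp&\text{if $X$ is centrally symmetric.}\end{cases}$$
*In both cases, $\mathcal U$ is almost surely the closure of $\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp$.*

The proof uses Lemmas 2–5. The first is the standard dimension count for smooth equations.

**Lemma 2.** *Let $S$ be a sphere of dimension $m\ge0$, and let $G_1,\dots,G_l$ be real $C^1$ functions on $S\times\mathbb R^n$, with $l>m$. Consider the set where they all vanish and have linearly independent differentials. Its projection onto $\mathbb R^n$ is null.*

*Proof.* By the implicit function theorem, the set is empty or a $C^1$ submanifold of dimension $m+n-l<n$. Its image in $\mathbb R^n$ under a $C^1$ map is null. $\square$

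**Lemma 3.** *Suppose that $u^\top x\ne0$ and that $x,\nabla f_1(x),\dots,\nabla f_l(x)$ are linearly independent, where $f_i\in\mathcal F$. Then $F_{f_1},\dots,F_{f_l}$, as functions on $\mathbb S^{d-1}\times\mathbb R^d$, have linearly independent differentials at $(u,x)$.*

*Proof.* Let $f=\sum_ic_if_i$ be such that the differential of $F_f$ vanishes at $(u,x)$, and put $y=R_ux$. The differential of $u\mapsto R_ux$ is
$$v\mapsto2(v^\top x)u+2(u^\top x)v,\qquad v\in u^\perp.$$
It is injective because $u^\top x\ne0$. Its image lies in $y^\perp$ because $\|R_ux\|$ does not depend on $u$. Hence the image equals $y^\perp$, and the vanishing of the derivative of $F_f$ in $u$ gives $\nabla f(y)=\lambda y$ for some $\lambda$. The vanishing of the derivative in $x$ gives $\nabla f(x)=R_u\nabla f(y)=\lambda x$. By linear independence, all $c_i$ are zero. $\square$

Assume now that $\mathbb E\|X\|^2<\infty$. Let $\mathcal G$ be the countable family of $C^1$ functions on $\mathbb S^{d-1}\times\mathbb R^d$ consisting of
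$$u^\top x,\qquad F_f(u,x),\qquad\frac{\partial F_f}{\partial x_i}(u,x)\qquad(f\in\mathcal F,\ 1\le i\le d).$$
Call $(u,x)$ *transversal* if some $G\in\mathcal G$ satisfies $G(u,x)=0$ and $\nabla_xG(u,x)\ne0$. Put
$$C(x)=\{u\in\mathbb S^{d-1}:F_f(u,x)=0\text{ and }\nabla_xF_f(u,x)=0\text{ for all }f\in\mathcal F\},$$
and let $I(x)$ be the set of isolated points of $C(x)$. It is countable.

**Lemma 4.** *Let $\mathbb E\|X\|^2<\infty$. Suppose that $x\in M_u$, that $(u,x)$ is not transversal, and that $u\notin I(x)$. Then, for every $f\in\mathcal F$, there is an eigenvalue $\kappa$ of the Hessian $\nabla^2f(x)$ such that*
$$u^\top\big(\nabla f(x)-\kappa x\big)=0.$$

*Proof.* Since $(u,x)$ is not transversal, $u^\top x\ne0$. By (1), every $F_f$ vanishes at $(u,x)$. Non-transversality then gives first $\nabla_xF_f(u,x)=0$ and next $\nabla^2_xF_f(u,x)=0$. Thus $u\in C(x)$, and $\tilde f=f\circ R_u$ has the same value, gradient and Hessian at $x$ as $f$.

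As $u\notin I(x)$, there are $u_n\in C(x)\setminus\{u\}$ with $\delta_n=\|u_n-u\|\to0$. Along a subsequence, $(u_n-u)/\delta_n$ converges to a unit vector $v\perp u$. With $\xi=\xi_{u,v}$,
$$Q_n:=R_uR_{u_n}=\mathrm I_d+2\delta_n\xi+o(\delta_n).\tag{4}$$
Fix $f\in\mathcal F$ and write $a=\nabla f(x)$. Because $u_n\in C(x)$,
$$\tilde f(Q_nx)=f(R_{u_n}x)=f(x),\qquad\nabla\tilde f(Q_nx)=R_u\nabla f(R_{u_n}x)=Q_na.$$
Expanding both identities to first order in $\delta_n$ yields
$$a^\top\xi x=0,\qquad\nabla^2f(x)\,\xi x=\xi a.\tag{5}$$

Let $\kappa=u^\top a/u^\top x$ and $b=a-\kappa x$, so that $u^\top b=0$. The vector $\xi x=(v^\top x)u-(u^\top x)v$ is nonzero and orthogonal to $x$. The first identity in (5) gives
$$0=b^\top\xi x=-(u^\top x)(v^\top b).$$
So $b$ is orthogonal to both $u$ and $v$. Hence $\xi b=0$, that is, $\xi a=\kappa\,\xi x$. By the second identity in (5), $\xi x$ is an eigenvector of $\nabla^2f(x)$ with eigenvalue $\kappa$. $\square$

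The next lemma ensures that a new direction produces a new linear equation. Let
$$\mathcal V=\{u\in\mathbb S^{d-1}:-R_uX\overset d=X\}$$
be the set of normals to the hyperplanes of mirror symmetry of $X$.

**Lemma 5.** *Let $u,v$ be orthonormal.*

1. *If $N_{u,v}=\mathbb R^d$, then the law of $X$ is invariant under the rotations $\exp(s\xi_{u,v})$, $s\in\mathbb R$, and $u\in\mathcal V$.*
2. *Let $X$ be regular, let $u\notin\mathcal V$, and let $L$ be a subspace orthogonal to $u$ and $v$. Then, for almost every $x$, some $f\in\mathcal F$ satisfies $\nabla f(x)\notin L+\mathbb Rx$.*

*Proof.* If $N_{u,v}=\mathbb R^d$, then $s\mapsto\psi(\exp(s\xi_{u,v})x)$ has derivative zero for every $x$, which gives the invariance. The point $-R_ux$ is obtained from $x$ by changing the sign of its coordinate along $u$, so it lies on the orbit of $x$ under these rotations. Therefore $\psi(-R_ux)=\psi(x)$ for all $x$, and $u\in\mathcal V$.

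For part 2, note that $\xi_{u,v}x$ is orthogonal to $L+\mathbb Rx$. If $\nabla f(x)\in L+\mathbb Rx$ for all $f$, then $x\in N_{u,v}$. This cone is null by part 1 and regularity. $\square$

*Proof of Theorem 1.* By Proposition 1, we may assume that $X$ is regular. A point $x$ with $r(x)=0$ belongs to every $N_{u,v}$, by (3). If these points formed a set of positive measure, regularity and Lemma 5 would give $\mathcal V=\mathbb S^{d-1}$. Since hyperplane reflections generate the orthogonal group, $X$ would be spherical. Hence $1\le r\le d-1$, and in particular $k\ge2$.

Rescaling the directions changes neither $\mathcal U^{\mathfrak H}$ nor $\mathfrak H^\perp$. We may therefore work with tuples $\mathfrak H=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ and Lebesgue measure.

*Step 1: the exceptional sets.* Let $\kappa_{f,1}(x)\le\dots\le\kappa_{f,d}(x)$ be the eigenvalues of $\nabla^2f(x)$. Let $\mathcal B$ be the countable family of continuous vector fields
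$$b_{f,l}(x)=\nabla f(x)-\kappa_{f,l}(x)\,x,\qquad f\in\mathcal F,\ 1\le l\le d.$$
For $J\subset\{1,\dots,k\}$, let $\mathcal L_J$ be the collection of subspaces spanned by finitely many vectors $b(x_i)$ with $b\in\mathcal B$ and $i\in J$. This collection is countable and depends only on $(x_i)_{i\in J}$.

We claim that almost every tuple has the following properties, for all $j$ and $J$.

**(a)** $x_j\ne0$ and $r(x_j)\ge r$.

**(b)** $x_j\notin M_u$ for every false axis $u$ of one of three kinds: $u\in\mathcal V$; or $u\in I(x_i)$ for some $i\ne j$; or $u^\perp\in\mathcal L_J$ with $j\notin J$.

**(c)** If $j\notin J$, $L\in\mathcal L_J$, $\dim L\le d-2$, and $L^\perp$ contains a unit vector outside $\mathcal V$, then $\nabla f(x_j)\notin L+\mathbb Rx_j$ for some $f\in\mathcal F$.

**(d)** If $L\in\mathcal L_J$ and $k-|J|\ge d-\dim L\ge1$, then no unit vector $u\in L^\perp$ makes $(u,x_i)$ transversal for all $i\notin J$.

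**(e)** No $u\in\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp$ makes $(u,x_i)$ transversal for all $i$.

We first check measurability. The relation $u\in C(x)$ is closed. For each $n$, the set of $(u,x)$ for which some $u'\in C(x)$ satisfies $0<\|u'-u\|<1/n$ is $\sigma$-compact. So the relation $u\in I(x)$ is Borel. The set of tuples violating any of (a)–(e) is therefore a countable union of projections of Borel sets. It is Lebesgue measurable, and Fubini's theorem may be used.

Property (a) follows from the definition of $r$.

For (b), if $u\in\mathcal V\setminus\mathcal U$, then $R_uX\overset d=-X$ and $M_u=M_-$. All false axes of the first kind thus share a single null cone. Once the $x_i$ with $i\ne j$ are fixed, there are countably many false axes of the other two kinds, and each has a null cone $M_u$.

For (c), fix $(x_i)_{i\in J}$ and apply part 2 of Lemma 5 to each of the countably many subspaces $L$.

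For (d), fix $(x_i)_{i\in J}$, a subspace $L$, and one function $G_i\in\mathcal G$ for each $i\notin J$. There are countably many choices of $L$ and of the $G_i$. The $k-|J|$ functions $G_i(u,x_i)$ have independent differentials wherever all the gradients $\nabla_xG_i(u,x_i)$ are nonzero, since each involves a different variable $x_i$. The unit sphere of $L^\perp$ has dimension $d-1-\dim L<k-|J|$, so Lemma 2 applies.

For (e), suppose that (a) holds and that such a $u$ exists. Choose $j$ with $u^\top x_j\ne0$. By (3) and Lemma 3, there are $f_1,\dots,f_r\in\mathcal F$ such that the functions $F_{f_l}$ have independent differentials at $(u,x_j)$, where they vanish. For each $i\ne j$, choose $G_i\in\mathcal G$ witnessing the transversality of $(u,x_i)$. The resulting $r+k-1\ge d$ functions on $\mathbb S^{d-1}\times(\mathbb R^d)^k$ have independent differentials at $(u,x_1,\dots,x_k)$. Indeed, in a linear relation among the differentials, the $x_i$-component forces the coefficient of $G_i$ to vanish. There are countably many such systems, and Lemma 2 applies to each of them.

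*Step 2: rejection of the false axes.* Fix a tuple satisfying (a)–(e), and suppose that a false axis $u$ belongs to $\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp$. By (b), and since $k\ge2$, we have $u\notin\mathcal V$ and $u\notin I(x_j)$ for every $j$.

By (e), some pair $(u,x_j)$ is not transversal. Relabel the indices so that the non-transversal ones are $1,\dots,q$, with $q\ge1$. By Lemma 4, for every $j\le q$ and $f\in\mathcal F$ there is $b\in\mathcal B$ with
$$b(x_j)\in u^\perp\qquad\text{and}\qquad b(x_j)-\nabla f(x_j)\in\mathbb Rx_j.\tag{6}$$

We construct subspaces $L_j\in\mathcal L_{\{1,\dots,j\}}$, for $j\le q$, such that
$$L_j\subset u^\perp\qquad\text{and}\qquad\dim L_j=r+j-1.$$
By (a) and (3), there are $r$ gradients $\nabla f(x_1)$ that are linearly independent modulo $x_1$. The corresponding vectors in (6) are linearly independent. Let $L_1$ be their span.

Suppose that $L_{j-1}$ has been constructed, with $2\le j\le q$. Since $x_j\in M_u$, property (b) excludes $L_{j-1}=u^\perp$. Hence $\dim L_{j-1}\le d-2$. By (c), some $f$ satisfies $\nabla f(x_j)\notin L_{j-1}+\mathbb Rx_j$. The corresponding vector $b(x_j)$ in (6) lies in $u^\perp\setminus L_{j-1}$, and we set $L_j=L_{j-1}+\mathbb Rb(x_j)$.

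At the end, $u\in L_q^\perp$ and
$$k-q\ge d+1-r-q=d-\dim L_q\ge1.$$
All the pairs $(u,x_i)$ with $i>q$ are transversal, which contradicts (d). We have proved that $\mathcal U\subset\mathcal U^{\mathfrak H}\subset\mathcal U\cup\mathfrak H^\perp$ almost surely.

*Step 3: the orthogonal candidates.* A vector of $\mathfrak H^\perp$ belongs to $\mathcal U^{\mathfrak H}$ exactly when all the directions lie in $M_-$. This cone is $\mathbb R^d$ if $X$ is centrally symmetric, and it is null otherwise. The formula for $\mathcal U^{\mathfrak H}$ follows.

Finally, fix a countable dense subset $D$ of $\mathcal U$. Almost surely, no point of $D$ is orthogonal to the first direction. Then $D\subset\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp\subset\mathcal U$, and the last assertion follows because $\mathcal U$ is closed. $\square$

**Corollary 1.** *Let $X\in\mathbb R^d$ be centered, with finite variance, and satisfy Beurling's condition.*

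1. *If $X$ has projection rank $d-1$, then for two independent uniform directions $\mathcal U$ is almost surely the closure of $\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp$. If, in addition, $X$ is not centrally symmetric, then $\mathcal U^{\mathfrak H}=\mathcal U$ almost surely.*
2. *Whatever the rank, $d$ independent uniform directions give $\mathcal U^{\mathfrak H}=\mathcal U$ almost surely.*

*Proof.* For spherical $X$, both $\mathcal U$ and $\mathcal U^{\mathfrak H}$ are the whole sphere. Otherwise apply Theorem 1, noting that $\mathfrak H^\perp$ is almost surely empty when $k=d$. $\square$

By Proposition 1, part 2 contains the conjecture of [5].

**Remark 2.** When $r=d-1$, Theorem 1 holds for regular $X$ without second moments. Fix $f_1,\dots,f_{d-1}\in\mathcal F$. The pairs $(u,x)$ that satisfy the hypotheses of Lemma 3 and the equations $F_{f_l}(u,x)=0$ form a $C^1$ manifold of dimension $d$. By Sard's theorem in equal dimensions, almost every fibre of its projection onto $\mathbb R^d$ is discrete. So, for almost every $x$, only countably many $u$ satisfy $x\in M_u$ and $u^\top x\ne0$. As in [5], any other direction almost surely rejects the false axes among them. Step 3 is unchanged.

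The proof that $r\ge1$ does not use second moments either. Hence the planar theorem of [5] holds under Beurling's condition and a finite moment of any order $p>1$. We do not know whether second moments are needed when $r<d-1$.

The next proposition shows that the case of two directions is the typical one, also among laws that do have symmetries.

**Proposition 2.** *The projection rank of $X$ is $d-1$ in each of the following cases.*

1. *The atoms of $X$ span $\mathbb R^d$.*
2. *The law of $X$ is a finite mixture $\sum_lp_lN(\mu_l,\Sigma)$, with $p_l>0$ and distinct centers $\mu_l$ that span $\mathbb R^d$.*

*Moreover, let $\Gamma$ be a finite, possibly trivial, group of orthogonal matrices. Among the centered $\Gamma$-invariant laws with finite variance that satisfy Beurling's condition, those of rank $d-1$ form an open and dense set for the $1$-Wasserstein distance.*

*Proof.* In case 1, let $z$ be an atom. By Fubini's theorem, $\mathbb P(h^\top X=h^\top z,\,X\ne z)=0$ for almost every $h$. For such $h$, we have $\mathbb E[v^\top X\mid h^\top X]=v^\top z$ on the event $\{X=z\}$. So, for almost every $h$, this conditional expectation vanishes only if $v$ is orthogonal to all atoms, that is, only if $v=0$.

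In case 2,
$$\mathbb E\big[v^\top Xe^{ith^\top X}\big]=e^{-t^2h^\top\Sigma h/2}\sum_lp_l\big(v^\top\mu_l+it\,v^\top\Sigma h\big)e^{ith^\top\mu_l}.$$
For almost every $h$, the frequencies $h^\top\mu_l$ are distinct. The expression then vanishes identically in $t$ only if $v^\top\mu_l=0$ for all $l$, that is, only if $v=0$.

For density, mix a given law with a small multiple of the uniform law on the $\Gamma$-orbit of $\{\pm e_1,\dots,\pm e_d\}$, where the $e_i$ are the canonical basis vectors. The mixture stays in the class, and case 1 applies.

For openness, note that convergence in the $1$-Wasserstein distance implies pointwise convergence of the gradients of the characteristic functions. A nonzero determinant $\det(x,\nabla f_1(x),\dots,\nabla f_{d-1}(x))$ therefore stays nonzero for nearby laws. By Proposition 1, these laws have rank $d-1$. $\square$

### 3.2. A counter-example when fewer directions are used

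The number $d+1-r$ is the best bound that depends only on the dimension and the rank.

**Proposition 3.** *For all $d\ge2$ and $1\le r\le d-1$, there is a centered $X\in\mathbb R^d$ of projection rank $r$, satisfying Carleman's condition, with the following property. For $1\le k\le d-r$ independent uniform directions, $\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp$ almost surely contains a false axis.*

*Proof.* Put $m=d-r+1\ge2$ and $X=(Y,Z)$. Here $Y\in\mathbb R^{r-1}$ has independent standard Laplace coordinates, and $Z\sim N(0,\Sigma)$ in $\mathbb R^m$ is independent of $Y$. The matrix $\Sigma$ is positive definite with distinct eigenvalues. Since $\|X\|$ has a finite exponential moment, Carleman's condition holds. For $x=(y,z)$,
$$\psi(x)=e^{-z^\top\Sigma z/2}\prod_{i=1}^{r-1}(1+y_i^2)^{-1}.$$
For $t\ne0$, the gradient of $x\mapsto\psi(tx)$ is a nonzero multiple of
$$\Big(\frac{2y_1}{1+t^2y_1^2},\dots,\frac{2y_{r-1}}{1+t^2y_{r-1}^2},\ \Sigma z\Big).$$
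For almost every $x$, the $y_i^2$ are distinct and nonzero, and $z$ and $\Sigma z$ are linearly independent. The functions $1$ and $(1+t^2y_i^2)^{-1}$ of $t$ are then linearly independent. So the gradients span $\mathbb R^{r-1}\times\mathbb R\Sigma z$, which does not contain $x$. By (3), the rank is $r$.

Write $h_j=(y^{(j)},z^{(j)})$, and let $V\subset\mathbb R^m$ be the span of the $z^{(j)}$. Since $1\le k\le m-1$, almost surely $V\ne\{0\}$ and $V$ contains no eigenvector of $\Sigma$. Let $w$ maximize $w^\top\Sigma w$ over the unit vectors of $V$, and let $\lambda$ be the maximum. Then $z^\top\Sigma w=\lambda z^\top w$ for all $z\in V$. For such $z$,
$$(R_wz)^\top\Sigma(R_wz)=4\lambda(w^\top z)^2-4(w^\top z)(z^\top\Sigma w)+z^\top\Sigma z=z^\top\Sigma z.$$

Take $u=(0,w)$. Then $R_uh_j=(-y^{(j)},R_wz^{(j)})$, so $\psi(tR_uh_j)=\psi(th_j)$ for all $t$ and $j$. Thus $u\in\mathcal U^{\mathfrak H}$. We have $u\notin\mathfrak H^\perp$ because $w\in V$. Finally, $w$ is not an eigenvector of $\Sigma$, so $R_w\Sigma R_w\ne\Sigma$ and $u\notin\mathcal U$. $\square$

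### 3.3. A counter-example when Beurling's condition is not assumed

The counter-example in [5, Section 3.2] has Cauchy tails. We show that identification can fail under any tail bound with a convergent logarithmic integral. The construction combines two classical devices: a perturbation whose Fourier transform is supported in a narrow cone, as in the study of uniqueness from projections (see [2]), and Ingham's infinite product [12].

**Proposition 4.** *Let $T:[0,\infty)\to(0,1]$ be nonincreasing, with $\int_1^\infty t^{-2}\log T(t)\,dt>-\infty$, and let $0<\epsilon<1$. There is a centered, absolutely continuous $X\in\mathbb R^d$, with moments of all orders, such that $\mathbb P(\|X\|>t)\le T(t)$ for all large $t$ and some false axis $u$ satisfies*
$$\mathbb P\big(u\in\mathcal U^{\mathfrak H}\setminus\mathfrak H^\perp\big)\ge(1-\epsilon)^k$$
*for every number $k$ of independent uniform directions.*

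*Proof.* Put $w(t)=\sqrt t-\log T(t)$ and $t_n=\inf\{t\ge1:w(t)\ge n\}$ for $n\ge1$. Since $\#\{n:t_n<t\}\le w(t)$,
$$\sum_n\frac1{t_n}\le\int_1^\infty\frac{w(t)}{t^2}\,dt<\infty.$$
A sum of independent uniform variables on the intervals $[-e/t_n,e/t_n]$ is therefore bounded. Its characteristic function is
$$\gamma(t)=\prod_{n\ge1}\frac{\sin(et/t_n)}{et/t_n}.$$
For $|t|\ge1$, at least $\lfloor w(|t|)\rfloor$ factors have modulus at most $1/e$. Hence $|\gamma(t)|\le Ce^{-w(|t|)}$ on $\mathbb R$, for some constant $C$.

Let $K(y)=\prod_{i=1}^d\gamma(\sqrt d\,y_i)$. Some coordinate of $y$ satisfies $\sqrt d\,|y_i|\ge\|y\|$, so $|K(y)|\le Ce^{-w(\|y\|)}$. The function $K$ is even and integrable, and it is the characteristic function of a bounded random vector. By Fourier inversion, its Fourier transform is supported in a ball of some radius $A$ about the origin. For $\Lambda>A$, define
$$p(y)=c\Big(e^{-w(\|y\|)}+C^{-1}K(y)\cos(\Lambda y_1)\Big),\qquad c^{-1}=\int e^{-w(\|y\|)}\,dy.$$
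The Fourier transform of the second summand is not identically zero, and it is supported in the two balls of radius $A$ centered at $\pm\Lambda e_1$. In particular, this summand has integral zero, and $p$ is an even probability density.

Let $X$ have density $p$. All its moments are finite, and for large $t$
$$\mathbb P(\|X\|>t)\le2c\,T(t)\int_{\|y\|>t}e^{-\sqrt{\|y\|}}\,dy\le T(t).$$

Write $\psi=\psi_0+\psi_1$, where $\psi_0$ is radial and $\psi_1$ is supported in the two balls. Choose $x$ with $\psi_1(x)\ne0$, and let $x'=\|x\|e_2$. Then $\psi_1(x')=0$, so $\psi(x')\ne\psi(x)$. The first coordinate of $x$ is nonzero, so $u=(x+x')/\|x+x'\|$ is well defined. Since $R_ux=x'$, it is a false axis.

Let $D$ be the set of $h\in\mathbb S^{d-1}$ for which the line $\mathbb Rh$ meets the two balls. Take $\Lambda$ so large that $\nu(D)\le\epsilon/2$. If neither $h$ nor $R_uh$ lies in $D$, then $h\in M_u$. Hence $\nu(M_u\cap\mathbb S^{d-1})\ge1-\epsilon$. Since $u\notin\mathfrak H^\perp$ almost surely, the claim follows. $\square$

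**Corollary 2.** *Let $T:[0,\infty)\to(0,1]$ be nonincreasing. Let $\mathcal P_T$ be the class of centered laws on $\mathbb R^d$ with finite variance and $\mathbb P(\|X\|>t)\le T(t)$ for all large $t$. The following are equivalent.*

1. *$\int_1^\infty t^{-2}\log T(t)\,dt=-\infty$.*
2. *For every law in $\mathcal P_T$, $d$ independent uniform directions give $\mathcal U^{\mathfrak H}=\mathcal U$ almost surely.*
3. *For every law in $\mathcal P_T$, there is an integer $k$ such that $k$ independent uniform directions give $\mathcal U^{\mathfrak H}=\mathcal U$ almost surely.*

*Proof.* Corollary 1 shows that 1 implies 2, and clearly 2 implies 3. By Proposition 4, if 1 fails then so does 3. $\square$

## 4. Consequences for the plug-in estimator

For a given $\mathfrak H$, let
$$g(u)=\frac1k\sum_{j=1}^k\sup_{t\in\mathbb R}\big|\mathbb P(h_j^\top X\le t)-\mathbb P(h_j^\top R_uX\le t)\big|,$$
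so that $\mathcal U^{\mathfrak H}=\{g=0\}$. Take an i.i.d. sample of size $n$ from the law of $X$, independent of $\mathfrak H$. Let $\widehat g_n$ be obtained by estimating the two probabilities from the two halves of the sample. The estimator of [5] is
$$\mathcal U_n=\{u\in\mathbb S^{d-1}:\widehat g_n(u)<\epsilon_n\},\qquad\epsilon_n=\frac{\log n}{\sqrt n}.$$
By [5, Proposition 3], for any law of $X$,
$$\sup_u|\widehat g_n(u)-g(u)|=o(\epsilon_n)\quad\text{almost surely.}\tag{7}$$
We write $d_H$ for the Hausdorff distance. The passage from identification to consistency in the next theorem follows [5].

**Theorem 2.** *Let $X$ satisfy the hypotheses of Theorem 1, with $\mathcal U\ne\emptyset$. Draw $k$ independent uniform directions once, with $k\ge d+1-r$ if $X$ is not centrally symmetric and $k\ge d$ otherwise. Then $d_H(\mathcal U,\mathcal U_n)\to0$ almost surely. If $\mathcal U$ is finite, then*
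$$d_H(\mathcal U,\mathcal U_n)=O\Big(\frac{\log n}{\sqrt n}\Big)\quad\text{almost surely.}$$

*Proof.* By Theorem 1, $\{g=0\}=\mathcal U$ almost surely. By (7), $\mathcal U\subset\mathcal U_n\subset\{g<2\epsilon_n\}$ for all large $n$. If $u_n\to u$ and $g(u_n)\to0$, then $h_j^\top R_{u_n}X$ converges in law both to $h_j^\top X$ and to $h_j^\top R_uX$, so $g(u)=0$. Compactness of the sphere now gives consistency.

Suppose that $\mathcal U$ is finite. It suffices to show that, for each $u\in\mathcal U$, almost surely
$$\liminf_{u'\to u}\frac{g(u')}{\|u'-u\|}>0.\tag{8}$$
Put $w_f(x)=(u^\top\nabla f(x))\,x-(u^\top x)\nabla f(x)$. This vector lies in $u^\perp$, and $\nabla f(x)^\top\xi_{u,v}x=v^\top w_f(x)$ for every unit vector $v\perp u$. Let
$$W_j=\{v\in u^\perp:v^\top w_f(h_i)=0\text{ for all }f\in\mathcal F\text{ and }i\le j\}.$$
Almost surely $u^\top h_1\ne0$ and $r(h_1)\ge r$, and then (3) gives $\dim W_1\le d-1-r$.

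Every cone $N_{u,v}$ is null. Otherwise, by regularity and Lemma 5, the rotations $\exp(s\xi_{u,v})$ would preserve the law of $X$ and would carry $u$ to infinitely many axes. So, conditionally on the preceding directions, $h_j$ almost surely lowers the dimension of $W_{j-1}$ unless that space is zero. Hence $W_k=\{0\}$ almost surely.

If (8) fails, there are $u_n\to u$ with $\delta_n=\|u_n-u\|>0$, $g(u_n)=o(\delta_n)$, and $(u_n-u)/\delta_n\to v$ for a unit vector $v\perp u$. Let $Q_n$ be as in (4). Since $u\in\mathcal U$, we have $h_j^\top R_{u_n}X\overset d=(Q_nh_j)^\top X$. For $\eta\in C^1_c(\mathbb R)$, integration by parts gives
$$\big|\mathbb E\,\eta\big((Q_nh_j)^\top X\big)-\mathbb E\,\eta(h_j^\top X)\big|\le k\|\eta'\|_{L^1}\,g(u_n)=o(\delta_n).$$
By (4) and dominated convergence, $\mathbb E[\eta'(h_j^\top X)(\xi_{u,v}h_j)^\top X]=0$. The finite signed measure
$$B\mapsto\mathbb E\big[(\xi_{u,v}h_j)^\top X\,\mathbf 1\{h_j^\top X\in B\}\big]$$
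thus has distributional derivative zero, and so it vanishes. This holds for every $j$, so (2) gives $v\in W_k$, a contradiction. $\square$
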